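# The Sharp Constant of Scalable K-Means++ with Approximate Reclustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-means‖ algorithm samples candidate centers in a few parallel rounds, weights each candidate by the number of points nearest to it, and reclusters the weighted candidates. Bahmani et al. proved that an $\alpha$-approximate reclustering yields an $O(\alpha)$-approximation. We determine the best possible form of this guarantee for every $\alpha>1$. It is

$$\rho(\alpha)=1+\bigl(1+(1+\sqrt2)\sqrt\alpha\bigr)^2,$$

which tends to $7+4\sqrt2\approx12.66$ as $\alpha\to1$. With oversampling factor at least $k$, and a number of rounds logarithmic in the ratio of initial to optimal cost, the expected approximation ratio is at most $(1+\epsilon)\rho(\alpha)$ for any fixed $\epsilon>0$. Conversely, for infinitely many $k$ there are high-dimensional inputs on which some $\alpha$-approximate reclustering has ratio $(1-\epsilon)\rho(\alpha)$. This persists with $k^{1+\Omega(1)}$ candidates and after any number of Lloyd's iterations. For exact reclustering we show that the ratio lies between $3+2\sqrt2$ and $7+4\sqrt2$.

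## 1. INTRODUCTION

The $k$-means‖ algorithm of Bahmani, Moseley, Vattani, Kumar, and Vassilvitskii [4] is a standard way to initialize $k$-means on distributed data. It has two stages. The first samples about $\ell$ candidates in each of $r$ rounds, favoring points far from the earlier candidates. The second moves every input point to its nearest candidate and clusters this small weighted *summary* on one machine. The main theorem of [4] says that an $\alpha$-approximation for the summary is an $O(\alpha)$-approximation for the input.

Later work has concentrated on the first stage: how many rounds it needs, and how cheaply the candidates serve the data. The output, however, comes from the second stage, which is usually handled by the triangle inequality. If the candidates cost $b$ times the optimum, this gives the ratio

$$\bigl(\sqrt b+(1+\sqrt b)\sqrt\alpha\bigr)^2. \tag{1.1}$$

The best published analysis of $k$-means‖ that we know of has $b\ge5$ [10], so (1.1) is at least $29.9$ even for nearly optimal reclustering.

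One might hope that this loss is an artifact. Perhaps, with many more than $k$ candidates, a nearly optimal clustering of the summary is nearly optimal for the data. We show that this is false, and we find the exact loss.

### 1.1 Our contributions

Write $R=1+\sqrt2$ and $\rho(\alpha)=1+(1+R\sqrt\alpha)^2$. Our results, stated precisely in Section 3.3, are the following.

- For $\alpha\ge1$ and $\ell\ge k$, logarithmically many rounds give expected ratio $(1+\epsilon)\rho(\alpha)$. No bound on $b$ can yield this through (1.1). The best possible value of $b$ is $2$, for which (1.1) gives $14.66$ at $\alpha=1$, whereas $\rho(1)\approx12.66$.

- For every $\alpha>1$, no smaller ratio holds for all $\alpha$-approximate reclustering algorithms. The hard inputs have large $k$ and high dimension. They remain hard with polynomial oversampling and after Lloyd's iterations.

- Even an exactly optimal reclustering can lose a factor arbitrarily close to $3+2\sqrt2\approx5.83$, however large $\ell$ and $r$ are. We do not determine the sharp constant in this case.

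## 2. RELATED WORK

Arthur and Vassilvitskii [2] introduced $k$-means++, whose exact approximation ratio was recently determined by Reddy [12]. Aggarwal, Deshpande, and Kannan [1] and Wei [14] showed that sampling $O(k)$ centers sequentially gives a constant factor. Kaplan and Naori [9] reduced the leading constant of that bound to $(3+\sqrt5)/2$. Using this value for $b$ in (1.1) gives about $17.9$ at $\alpha=1$.

For $k$-means‖, Bachem, Lucic, and Krause [3] studied a constant number of rounds and obtained $b=26$ plus an additive error. Makarychev, Reddy, and Shan [10] obtained, for $\ell\ge k$, a constant between $5$ and $8$ depending on $\ell/k$. Rozhoň [13] determined the number of rounds needed for a constant factor when $\ell=k$. The argument behind (1.1), on which these works rely for the second stage, goes back to Guha et al. [8]. We know of no earlier tight bound for the two stages together.

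Our lower bounds exploit *hubs*, points that are the nearest neighbors of very many others. Radovanović et al. [11] studied this feature of high-dimensional data. Our use of set inclusion to define Euclidean instances is in the spirit of the Johnson coverage constructions of Cohen-Addad, Karthik, and Lee [5]. The lower bounds concern nearest-candidate weights. Samples with importance weights can give $(1+\epsilon)$-coresets [6].

## 3. THE ALGORITHM AND ITS GUARANTEE

We first recall the algorithm and explain where $\rho(\alpha)$ comes from. We then state the results, outline the upper bound, and prove the sampling facts used throughout.

### 3.1 Notation and background

The input $X$ is a multiset of $n$ points in Euclidean space. We call its distinct positions *locations*. For a set $C$, let $d(x,C)=\min_{c\in C}\|x-c\|$ and $\phi_X(C)=\sum_{x\in X}d^2(x,C)$. Fix an optimal set $C^*$ of $k$ centers, with cost $\phi^*>0$. Write $z_+=\max\{z,0\}$.

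---
**Algorithm 1** $k$-means‖ with oversampling factor $\ell$ and $r$ rounds [4].

1. Let $S$ contain one uniformly random point, and put $\psi=\phi_X(S)$.
2. Repeat $r$ times: add each $x\in X$ to $S$ independently with probability $\min\{1,\ell\,d^2(x,S)/\phi_X(S)\}$. A round does nothing if $\phi_X(S)=0$.
3. Form the summary by moving each point of $X$ to a nearest point of $S$.
4. Recluster the summary and return the resulting $k$ centers $C$.

---

Ties are broken arbitrarily. All statements hold conditionally on the first point, so $r$ may depend on $\psi$. An *$\alpha$-approximation algorithm* for Step 4 returns centers whose expected cost on the summary is at most $\alpha$ times the optimum of the summary.

If points $y$ have weights $\omega_y$, total weight $\omega$, and centroid $g$, then for every $z$,

$$\sum_y\omega_y\|y-z\|^2=\sum_y\omega_y\|y-g\|^2+\omega\|z-g\|^2, \tag{3.1}$$

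$$\sum_y\omega_y\|y-g\|^2=\frac1{2\omega}\sum_{y,y'}\omega_y\omega_{y'}\|y-y'\|^2. \tag{3.2}$$

### 3.2 Intuition behind the constant

Suppose an optimal cluster consists of many orthogonal unit vectors. They are at distance $\sqrt2$ from one another, so a hub at distance just under $\sqrt2$ captures a point even when other points of its cluster are sampled. Placing the hub directly outward moves the point to distance $R$ from its optimal center. The reclustering can then afford a center at distance $R\sqrt\alpha$ from the hub.

If these displacements were collinear, (1.1) would be tight with $b=2$. But a hub should serve many points, and those points must be closer to it than to one another. Only half of their squared displacement can therefore lie in a common direction. This leaves a component $1+R\sqrt\alpha$ along that direction and a component $1$ orthogonal to it, for a cost of $\rho(\alpha)$.

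### 3.3 Our results

**THEOREM 1.** *There is an absolute constant $c_0$ with the following property. Let $\alpha\ge1$, $0<\epsilon\le1$, $\ell\ge k$, and*

$$r\ge c_0\bigl(\epsilon^{-4}+\epsilon^{-1}\log_2(\psi/\phi^*)\bigr).$$

*With any $\alpha$-approximation algorithm in Step 4, the output satisfies $E[\phi_X(C)]\le(1+\epsilon)\rho(\alpha)\phi^*$.*

**THEOREM 2.** *Fix $\alpha>1$ and $\epsilon>0$. There are constants $\zeta>0$ and $r_0$, an $\alpha$-approximation algorithm for Step 4, and, for infinitely many $k$, an input with $n=O(k^2)$ and $\psi/\phi^*=O(1)$, such that the following holds. Whenever $\ell\ge k$, $r\ge r_0$, and $\ell r\le k^{1+\zeta}$, with probability at least $1-\epsilon$,*

$$\phi_X(C)\ge(1-\epsilon)\rho(\alpha)\phi^*,$$

*and this remains true after any number of Lloyd's iterations on $X$.*

The constants in Theorem 2 depend only on $\alpha$ and $\epsilon$. For large $k$, its range includes $\ell=\Theta(k)$ with $r=\Theta(\log\psi)$, the setting of [4].

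**THEOREM 3.** *For every $\epsilon>0$ there are $k$ and $r_0$ such that, for all $\ell\ge k$ and $r\ge r_0$, some input has the following property. With probability at least $1-\epsilon$, every optimal solution of the summary costs at least $(1-\epsilon)(3+2\sqrt2)\phi^*$ on $X$.*

### 3.4 A glimpse of the analysis

The constraint in Section 3.2 can fail. The points served by a candidate may be close together and, by chance, all unsampled. Such a cell can cost more than $\rho(\alpha)$ times its share of the optimum.

We charge this excess to progress made by sampling. If the points of a cell are close together, sampling one of them would help the others. A geometric argument shows that the candidates that could cause an excess at a given point are also close together. Hence either these candidates are already well served, or sampling one of them would help the others too. In each case the expected cost of $S$ falls below its worst-case value $2\phi^*$. Section 6 shows that this saving pays for the whole excess.

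### 3.5 Basic facts about sampling

Start from any nonempty $S_0\subseteq X$ of positive cost, and let $S_i$ be the sample $i$ rounds later. Put

$$D_i(x)=d(x,S_i),\qquad W_i=\phi_X(S_i),\qquad \eta_i=\ell/W_i,\qquad \nu_i(x)=\sum_{y\in X:\ \|x-y\|<D_i(x)}D_i^2(y).$$

The quantities $D_i$, $W_i$, and $\nu_i$ are nonincreasing in $i$. The next proof adapts the device from [4] of considering the first sampled point in a distance ordering.

**LEMMA 4.** *For $i\ge1$, we have $E[\nu_i(x)]\le1/(i\eta_0)$ and $E[\nu_i^2(x)]\le2/(i\eta_0)^2$.*

PROOF. Fix $a>0$ and suppose $\nu_j(x)>a$. Order $X$ by distance from $x$, and take the shortest prefix with $\sum D_j^2(y)>a$. If a point of this prefix is sampled, the new open ball around $x$ lies within a proper prefix of it, so $\nu_{j+1}(x)\le a$. The probability that none is sampled is at most $e^{-\eta_ja}\le e^{-\eta_0a}$. Hence $\Pr[\nu_i(x)>a]\le e^{-i\eta_0a}$, and integration gives both bounds. □

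**LEMMA 5.** *For $i\ge1$,*

$$E\sum_x\bigl(D_i^2(x)-2d^2(x,C^*)\bigr)_+\le\sqrt{\frac{2k}{i\ell}}\;W_0.$$

PROOF. Write $D=D_i$, and let $e_x$ be the summand. Consider an optimal cluster with center $c$, and let $A$ consist of its points with $e_x>0$. For $x\in A$, the vector $\xi_x=(\sqrt2(x-c),\sqrt{e_x})$ has norm $D(x)$. Since $\sqrt{e_xe_y}\le(e_x+e_y)/2$,

$$\langle\xi_x,\xi_y\rangle\le\tfrac12\bigl(D^2(x)+D^2(y)\bigr)-\|x-y\|^2.$$

This inner product is thus positive only if $\|x-y\|<\max\{D(x),D(y)\}$. It never exceeds $D(x)D(y)$. Using $e_x\le D(x)\sqrt{e_x}$ in the last coordinate, we obtain

$$\Bigl(\sum_{x\in A}e_x\Bigr)^2\le\Bigl\|\sum_{x\in A}D(x)\xi_x\Bigr\|^2\le2\sum_{x\in A}D^2(x)\nu_i(x).$$

Cauchy–Schwarz over the $k$ clusters gives $(\sum_xe_x)^2\le2k\sum_xD_0^2(x)\nu_i(x)$. Now apply Lemma 4 and Jensen's inequality. □

In particular, $E[W_i]\le2\phi^*+\sqrt{2k/(i\ell)}\,W_0$.

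**COROLLARY 6.** *Let $\ell\ge k$ and $r_1=8\lceil\log_2(\psi/\phi^*)\rceil$.*

*(a) After $r_1$ rounds of Algorithm 1, $E[\phi_X(S)]\le5\phi^*$.*

*(b) Suppose a location holds $\mu$ points and is at distance at least $1$ from every other location. If $r\ge\max\{1,2r_1\}$, it remains unsampled with probability at most $10\phi^*/(\mu\ell r)$.*

PROOF. Eight rounds take cost $W$ to expected cost at most $2\phi^*+W/2$, which gives (a). A point $x$ at an unsampled location as in (b) has $\nu(x)\ge\mu$. Apply Lemma 4 to the last $r-r_1$ rounds, then (a) and Markov's inequality. □

## 4. THE HARD INSTANCE

In this section we construct the input for Theorem 2. Fix a small $\gamma\le1/4$ with $1/\gamma$ an integer, such that

$$L=(1-\gamma)R\sqrt\alpha\ge R.$$

This is possible because $\alpha>1$. Put $\bar L=L+2$, and fix an integer $N\ge\max\{8/\gamma,\,36\bar L^4\}$.

### 4.1 Set systems

We use the greedy packing argument of Gilbert [7]. For $e\le b\le U$, a universe of size $U$ has at least $\binom Ue/4^b$ subsets of size $b$ with pairwise intersections smaller than $e$. Indeed, each chosen set excludes at most $\binom be\binom{U-e}{b-e}$ sets, so the greedy choice produces at least $\binom Ue/\binom be^2$ sets.

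For a large integer $s$, let

$$j=2s/\gamma,\qquad m=2\cdot4^{j/s}s,\qquad t=m-j,\qquad U=m(1+2\cdot4^{m/s}),\qquad M=2^s.$$

Then

$$\binom U{t+s}4^{-m}\ge\binom Ut\Bigl(\frac{U-m}{m}\Bigr)^s4^{-m}=2^s\binom Ut.$$

We can therefore choose a family $\mathcal F$ of exactly $N\binom Ut$ subsets of $[U]$, each of size $m$, with $|F\setminus F'|\ge j-s$ for distinct members.

Also $\binom ms4^{-j}\ge(m/s)^s4^{-j}=M$. So each $F\in\mathcal F$ has a family $\mathcal E_F$ of $M$ subsets of size $j$, with $|E\setminus E'|\ge j-s$ for distinct members. Note that $j-s=(1-\gamma/2)j$.

### 4.2 The points

Let $a=R/\sqrt2=1+1/\sqrt2$. For $Y\subseteq[U]$, let $\chi(Y)$ be its indicator vector divided by $\sqrt j$. Give each $F\in\mathcal F$ a new coordinate, with unit vector $p_F$. For $E\in\mathcal E_F$, define

$$h_F=a\chi(F)+ap_F,\qquad b_F=h_F+Lp_F,\qquad x_{F,E}=h_F-\chi(E)-(1-\gamma)p_F.$$

Take $N$ orthogonal copies of this space, called *blocks*. Each tuple $(F_1,\dots,F_N)\in\mathcal F^N$ defines a *group*, with the following objects.

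- Its *decoy* is $(b_{F_1},\dots,b_{F_N})$.
- Its $i$th *hub* is obtained from the decoy by replacing block $i$ with $h_{F_i}$.
- The $M$ *clients* of that hub are obtained by replacing block $i$ with $x_{F_i,E}$, for $E\in\mathcal E_{F_i}$.

The input contains each client once and each hub $\lceil\gamma M\rceil$ times. Let $k=|\mathcal F|^N$, and let $\mathcal B$ be the set of the $k$ decoys. With $M^+=M+\lceil\gamma M\rceil$, we have $n=kNM^+$.

Since $2^s\le k\le2^{O(s)}$, there is a constant $\zeta>0$ with $k^{2\zeta}\le M\le k$. The diameter of $X$ is bounded independently of $s$.

**LEMMA 7.** *The instance has the following properties.*

*(a) Each client is strictly closer to its hub than to any other location. Distinct locations are at distance at least $1$.*

*(b) Distinct hubs have squared distance at least $2R^2(1-\gamma/4)$.*

*(c) The squared distance to a point's own decoy is $L^2$ for a hub and $1+(L+1-\gamma)^2\le\bar L^2$ for a client. Its squared distance to any other decoy is larger by at least $1$.*

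*(d) $\phi^*\le(1+O(\gamma))n$.*

PROOF. (a) A client has squared distance $1+(1-\gamma)^2<2-\gamma$ from its hub, and at least $2-\gamma$ from the other clients of that hub. The remaining locations of its group are at distance at least $L$.

A location in another group has $F_i\ne F_i'$ in some block $i$. Each of $h_F,b_F,x_{F,E}$ is supported on $F$ and the coordinate $p_F$. Its entries on $F$ are at least $1/\sqrt{2j}$, and its $p_F$ entry is at least $1/\sqrt2$. Block $i$ therefore contributes at least $(1-\gamma/2)+1$ to the squared distance. Pairs of hubs are covered by (b).

(b) Hubs in one group have squared distance $2L^2$. For different groups, a differing block contributes at least $2a^2(1-\gamma/2)+2a^2=2R^2(1-\gamma/4)$.

(c) The first claim follows from the definitions. Consider a point obtained by replacing block $i$, and another decoy indexed by $(F'_1,\dots,F'_N)$. If $F'_i=F_i$, the contribution of block $i$ is unchanged and another block adds more than $1$. Otherwise the coordinate $p_{F'_i}$ alone contributes $(a+L)^2\ge(L+1)^2+2$.

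(d) Take all centers obtained from a decoy by replacing one block with $a\chi(Y)$, where $|Y|=t$. There are $N\binom Ut|\mathcal F|^{N-1}=k$ of them. The choice $Y=F\setminus E$ serves the client $x_{F,E}$ at cost $\frac12+(\frac1{\sqrt2}+\gamma)^2$, and serves its hub at cost $R^2$. □

## 5. LOWER BOUNDS

We now show that the decoys are a good solution for the summary and a poor one for the data. We need a lower bound on the cost of separated points.

**LEMMA 8.** *Suppose points have total weight $\omega$, individual weights at most $\omega_0$, and pairwise squared distances at least $2\sigma$. Any $k$ centers cost at least $\sigma(\omega-k\omega_0)$.*

PROOF. By (3.2), a cluster of weight $\omega'$ costs at least $\sigma(\omega'-\sum_y\omega_y^2/\omega')\ge\sigma(\omega'-\omega_0)$. Sum over the clusters. □

### 5.1 Approximate reclustering

PROOF OF THEOREM 2. Lemmas 7(a) and 8 give $\phi^*\ge n/4$. The diameter is bounded, so $\psi/\phi^*=O(1)$.

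Call a point *regular* if its hub is sampled and it is not itself a sampled client. By Lemma 7(a), Step 3 moves each regular point to its hub. By Corollary 6, for sufficiently large $r_0$, the expected fraction of irregular points is at most

$$\frac{10\phi^*}{\gamma M\ell r}+\frac{1+\ell r}{n}=O\Bigl(\frac{N}{\gamma r}+k^{-\zeta}\Bigr).$$

For large $r_0$ and $k$, this fraction is therefore at most $\gamma/8$ with probability at least $1-\epsilon$. Assume this event.

Every location is within $\bar L\le2L$ of a decoy. Hence $\mathcal B$ costs at most $(1+3\gamma/8)L^2n$ on the summary. Applying Lemmas 7(b) and 8 to the regular points alone, the optimum of the summary is at least

$$R^2(1-\gamma/4)\bigl((1-\gamma/8)n-kM^+\bigr)\ge(1-\gamma/4)^2R^2n.$$

The ratio of these bounds is $\alpha(1-\gamma)^2(1+3\gamma/8)/(1-\gamma/4)^2\le\alpha$.

Let Step 4 return $\mathcal B$ whenever it is an $\alpha$-approximation of the summary, and use any $\alpha$-approximation algorithm otherwise. On our event it returns $\mathcal B$. By Lemma 7(c),

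$$\phi_X(\mathcal B)\ge kNM\bigl(1+(L+1-\gamma)^2\bigr)\ge(1-O(\gamma))\rho(\alpha)n.$$

The first Lloyd's iteration partitions $X$ into the groups. The centroid of a group differs from its decoy by at most $\bar L/N$ in each block. The total difference is at most $\bar L/\sqrt N\le1/(6\bar L)$.

By Lemma 7(c), each point is closer to its own decoy than to any other by at least $\sqrt{\bar L^2+1}-\bar L>1/(3\bar L)$. So no point changes cluster, and the iteration has converged. By (3.1), the cost has fallen by at most $n\bar L^2/N=O(\gamma)\rho(\alpha)n$. Lemma 7(d) completes the proof for small enough $\gamma$. □

On this input the candidates themselves cost at least $(2-O(\gamma))\phi^*$. Thus the value $b=2$ given by Lemma 5 is also best possible.

### 5.2 Exact reclustering

PROOF OF THEOREM 3. Fix a small $\gamma$ and a large $k$. On a line, put $b_i=4\sqrt2\,i$ for $1\le i\le k$. Place hubs at $b_i\pm(\sqrt2-\gamma)$, each with $\lceil\gamma M\rceil$ copies. Give each hub $M$ clients at the corresponding coordinate $b_i\pm(R-2\gamma)$, and displace every client by its own unit vector in a new dimension.

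Each client is strictly closest to its hub, and distinct locations are at distance at least $1$. The centers $b_i+2\sqrt2$ show that

$$\phi^*\le\bigl(1+R^{-2}+O(\gamma+1/k)\bigr)n.$$

Lemma 8 gives $\phi^*\ge n/4$, so $\psi/\phi^*$ is bounded independently of $M$. By Corollary 6, there is an $r_0$, independent of $M$, such that all $2k$ hubs are sampled with probability at least $1-\epsilon/2$. Also $|S|\le2(1+\ell r)/\epsilon$ with probability at least $1-\epsilon/2$. Assume both events, and let $M\to\infty$ with $k,\ell,r$ fixed.

Each hub now carries a fraction $1/(2k)-o(1)$ of the weight of the summary. By (3.2), a cluster of $q$ unit-weight hubs costs at least $2(\sqrt2-\gamma)^2(q-1)$. Equality holds only for a singleton or a pair $b_i\pm(\sqrt2-\gamma)$. So these $k$ pairs form the unique optimal partition of the equally weighted hubs.

The diameter is bounded. For large $M$, every optimal partition of the summary therefore induces this pairing, and its centers are within $o(1)$ of the $b_i$. They cost at least $(1+R^2-O(\gamma))n$ on $X$. Finally, $(1+R^2)/(1+R^{-2})=R^2=3+2\sqrt2$. □

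## 6. ANALYSIS

In this section we prove Theorem 1. We use the notation of Section 3.5, starting from an arbitrary sample $S_0$ and running $r$ further rounds. Define

$$u_x^2=\max\{d^2(x,C^*),\,D_0^2(x)/2\},\qquad \Phi=\sum_xu_x^2.$$

Thus $D_i^2(x)\le2u_x^2$ for all $i$.

For $h\in S_r$, let $V_h$ be the cell of points moved to $h$, and let $g_h$ be its centroid. Empty cells are ignored. Put

$$W=W_r,\qquad B=\sum_h|V_h|\,\|h-g_h\|^2,\qquad Q=\sum_h|V_h|\,d^2(h,C^*).$$

The main step is a joint bound on these three quantities.

**THEOREM 9.** *For $\ell,r\ge1$,*

$$E\bigl[W+RB+\sqrt2\,Q\bigr]\le\Bigl(7+4\sqrt2+O\bigl(r^{-1/4}+\min\{1,|S_0|/(\ell r)\}\bigr)\Bigr)\Phi.$$

We first deduce Theorem 1. We will use the elementary inequality

$$(u+w)^2\le Ru^2+\tfrac R{\sqrt2}w^2. \tag{6.1}$$

PROOF OF THEOREM 1. Let $Z$ be the cost of $C$ on the summary. Serve each cell $V_h$ by the center nearest to $h$. Expanding the squares and applying Cauchy–Schwarz gives

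$$\phi_X(C)\le W+2\sqrt{BZ}+Z\le W+R\sqrt\alpha\,B+\Bigl(1+\frac1{R\sqrt\alpha}\Bigr)Z.$$

Given the outcome of Steps 1–3, $E[Z]\le\alpha Q$. Since $1/R=\sqrt2-1$, the conditional expected cost is at most

$$\sqrt\alpha\,(W+RB+\sqrt2Q)+(\sqrt\alpha-1)(\sqrt\alpha\,Q-W). \tag{6.2}$$

By (6.1), $Q\le R\Phi+RW/\sqrt2$. Together with $W\le2\Phi$, this gives $\sqrt\alpha\,Q-W\le(R^2\sqrt\alpha-2)\Phi$. Moreover,

$$\sqrt\alpha\,(7+4\sqrt2)+(\sqrt\alpha-1)(R^2\sqrt\alpha-2)=\rho(\alpha).$$

Take $S_0$ to be the sample after $r_2=r_1+\lceil\epsilon^{-2}\rceil$ rounds of Algorithm 1. Corollary 6(a) and Lemma 5 give $E[\Phi-\phi^*]=O(\epsilon)\phi^*$. For large $c_0$, the number $r'$ of remaining rounds is at least $\epsilon^{-4}+(1+r_2)/\epsilon$. As $E|S_0|\le1+\ell r_2$,

$$E\bigl[\Phi\min\{1,|S_0|/(\ell r')\}\bigr]\le E[\Phi-\phi^*]+\phi^*\frac{E|S_0|}{\ell r'}=O(\epsilon)\phi^*.$$

Theorem 9 and (6.2) now give $E[\phi_X(C)]\le(1+O(\epsilon))\rho(\alpha)\phi^*$. Rescaling $\epsilon$ finishes the proof. □

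We turn to Theorem 9. For $h,x\in X$, define the *excess*

$$f(h,x)=\frac{2d^2(h,C^*)-\|x-h\|^2-(2+3\sqrt2)u_x^2}{2+\sqrt2}.$$

The total excess $G$ and the total saving $\Delta\ge0$ are

$$G=\sum_h\sum_{x\in V_h}\bigl(f(h,x)-\|x-g_h\|^2\bigr),\qquad \Delta=2\Phi-W.$$

By (3.1), $\sum_h\sum_{x\in V_h}\|x-g_h\|^2=W-B$. Comparing coefficients then gives

$$W+RB+\sqrt2Q=(7+4\sqrt2)\Phi+R\Bigl(G-\bigl(1+\tfrac1{\sqrt2}\bigr)\Delta\Bigr). \tag{6.3}$$

Our task is to bound $E[G]$ by $(1+1/\sqrt2)E[\Delta]$ plus a small error. We start with the geometry of the excess. Call $(h,x)$ *admissible* if $\|x-h\|^2\le2u_x^2$, and put $s_h=d(h,C^*)/R$.

**LEMMA 10.** *Let $(h,x)$ and $(h',x)$ be admissible, with $w=\|x-h\|$ and $w'=\|x-h'\|$.*

*(a) $f(h,x)\le\min\{s_h^2,\;w^2-s_h^2\}\le w^2/2$.*

*(b) If $f(h,x)>0$ and $f(h',x)>0$, then*

$$\|h-h'\|^2\le2d^2(h',C^*)\Bigl(1-\frac{f(h',x)}{w'^2}\Bigr).$$

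PROOF. Write $u=u_x$, $s=s_h$, $f=f(h,x)$, $\delta=2u^2-w^2$, and $\kappa=1/(1+R)$.

(a) The definition of $f$ can be rewritten as $f=s^2-R(u^2-s^2)+\kappa\delta$. The triangle inequality gives $Rs\le u+w$, so (6.1) gives $u^2-s^2\ge\kappa\delta\ge0$. Hence $f\le s^2$. Also,

$$w^2-s^2-f=(2+R)(u^2-s^2)-(1+\kappa)\delta\ge\bigl((1+R)\kappa-1\bigr)\delta=0.$$

(b) By (a), $u>0$. Scale so that $u=1$. Lift the optimal center of $x$ into a new dimension, to a point $\tilde c$ at distance exactly $1$ from $x$. Then $\|h-\tilde c\|\ge d(h,C^*)$. Since $f>0$, its definition implies

$$2d^2(h,C^*)\ge6+w^2+3f. \tag{6.4}$$

Let $z=2x-\tilde c$. The parallelogram law gives

$$2\|h-z\|^2=4w^2+4-2\|h-\tilde c\|^2\le3w^2-2-3f\le4.$$

The same inequalities hold for $h'$. Put $\tau=f(h',x)/w'^2\in(0,1/2]$. Then

$$\|h-h'\|^2\le2\|h-z\|^2+2\|h'-z\|^2\le2+3w'^2(1-\tau).$$

Finally, (6.4) for $h'$ and $w'^2\le2$ give

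$$(1-\tau)\bigl(2d^2(h',C^*)-3w'^2\bigr)\ge(1-\tau)\bigl(6-w'^2(2-3\tau)\bigr)\ge(1-\tau)(2+6\tau)\ge2.$$

The last two displays prove (b). □

Next we measure the progress of sampling. Let

$$\Gamma_i(y)=\sum_x\bigl(D_i^2(x)-\|x-y\|^2\bigr)_+,\qquad \Psi_i=\sum_yD_i^2(y)\Gamma_i(y).$$

Here $\Gamma_i(y)$ is the decrease in cost from adding $y$ to $S_i$. Both quantities are nonincreasing in $i$.

**LEMMA 11.** *Let $K\subseteq\{x:\|x-h\|\le D_i(x)\}$ be nonempty with centroid $g$, and put $q_x=f(h,x)-\|x-g\|^2$. For each $x\in K$,*

$$\Gamma_i(x)\ge|K|q_x+\sum_{y\in K}q_y.$$

PROOF. By (3.1),

$$\Gamma_i(x)\ge\sum_{y\in K}\bigl(\|y-h\|^2-\|y-x\|^2\bigr)=\sum_{y\in K}\bigl(\|y-h\|^2-s_h^2-\|y-g\|^2\bigr)+|K|\bigl(s_h^2-\|x-g\|^2\bigr).$$

Apply the two bounds in Lemma 10(a). □

A candidate that was already well served when sampled receives an allowance against its excess. For $h\in X$ with $D_i(h)>0$, define

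$$\lambda_i(h)=\min\Bigl\{\frac12,\ \frac{2u_h^2-D_i^2(h)}{D_i^2(h)}\Bigr\},$$

$$P_i(h)=\max_{K,g}\sum_{x\in K}\Bigl(f(h,x)-\lambda_i(h)\|x-h\|^2-\|x-g\|^2\Bigr).$$

The maximum is over all points $g$ and all, possibly empty, $K\subseteq\{x:\|x-h\|\le D_i(x)\}$. Set $\lambda_i(h)=P_i(h)=0$ if $D_i(h)=0$.

The next lemma says that excess beyond the allowance is created no faster than sampling makes progress.

**LEMMA 12.** $\sum_{h\in X}D_i^2(h)P_i(h)\le\Psi_i$.

PROOF. Drop the subscript $i$. For each $h$ with $P(h)>0$, choose a maximizer with $|K|$ minimal. Then $g$ is the centroid of $K$, and every summand is positive. Call these summands $\pi(h,x)$, and put $\pi(h,x)=0$ for all other pairs. Let $A_x=\sum_hD^2(h)\pi(h,x)$. We claim that whenever $\pi(h,x)>0$,

$$P(h)\le\Gamma(x)\qquad\text{and}\qquad A_x\le D^2(x)\Gamma(h). \tag{6.5}$$

The first inequality follows from Lemma 11, since $q_y\ge\pi(h,y)>0$ on $K$.

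For the second, take any $h'$ with $\pi(h',x)>0$. Write $w'=\|x-h'\|$ and $\tau=f(h',x)/w'^2$. Then $\lambda(h')<\tau\le1/2$, so

$$2d^2(h',C^*)\le2u_{h'}^2=(1+\lambda(h'))D^2(h').$$

Lemma 10(b) gives $\|h-h'\|^2\le(1+\lambda(h')-\tau)D^2(h')$. Therefore

$$D^2(h')\pi(h',x)\le D^2(h')w'^2\bigl(\tau-\lambda(h')\bigr)\le D^2(x)\bigl(D^2(h')-\|h-h'\|^2\bigr)_+.$$

Summing over $h'$ proves (6.5).

Now apply $2\le z+1/z$ to each pair with $\pi(h,x)>0$:

$$2\sum_hD^2(h)P(h)\le\sum_{h,x}D^2(h)\pi(h,x)\left(\frac{D^2(x)P(h)}{A_x}+\frac{A_x}{D^2(x)P(h)}\right).$$

By (6.5), the first fraction is at most $D^2(x)\Gamma(x)/A_x$. Summing first over $h$, its contribution is at most $\Psi$. The second fraction is at most $\Gamma(h)/P(h)$. Summing first over $x$, its contribution is also at most $\Psi$. □

Fix an integer $i_0\ge2$. If $h$ is added in the round from $S_i$ to $S_{i+1}$ with $i\ge i_0$, put $\lambda_h=\lambda_i(h)$ and $P_h=P_i(h)$. For $h\in S_{i_0}$, put $\lambda_h=1/2$ and $P_h=0$. Let $\Lambda=\sum_{h\in S_r}\lambda_h$.

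**LEMMA 13.** $G\le\sum_{h\in S_r}P_h+\sqrt{\Lambda\Psi_r/2}$.

PROOF. Fix $h$. Choose $K\subseteq V_h$ and $g$ to maximize $\sum_{x\in K}q_x$, where $q_x=f(h,x)-\|x-g\|^2$, with $|K|$ minimal. This maximum bounds the contribution of $V_h$ to $G$. We may assume $K$ is nonempty. Then $g$ is its centroid and every $q_x$ is positive.

On $K$ we have $\|x-h\|=D_r(x)$. Split

$$q_x=\bigl(q_x-\lambda_hD_r^2(x)\bigr)_++\min\{q_x,\lambda_hD_r^2(x)\}.$$

The first terms sum to at most $P_h$. For $h\in S_{i_0}$ they vanish by Lemma 10(a), and otherwise this follows from the definition of $P_i(h)$.

Let $J_h$ be the sum of the second terms. Bounding the minimum by each of its arguments, and separately using Cauchy–Schwarz, gives

$$J_h^2\le\lambda_h\sum_{x\in K}D_r^2(x)\sum_{y\in K}q_y,\qquad J_h^2\le\lambda_h|K|\sum_{x\in K}D_r^2(x)q_x.$$

Add these inequalities and apply Lemma 11 to obtain $2J_h^2\le\lambda_h\sum_{x\in V_h}D_r^2(x)\Gamma_r(x)$. The cells are disjoint, so Cauchy–Schwarz gives $\sum_hJ_h\le\sqrt{\Lambda\Psi_r/2}$. □

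It remains to relate $\Psi_i$ to the actual decrease in cost. The two differ because several points sampled in one round may help the same point.

**LEMMA 14.** *If $W_i>0$, then*

$$\eta_i\Psi_i\le E[W_i-W_{i+1}\mid S_i]+\frac{\eta_i^2}2\sum_xD_i^2(x)\nu_i^2(x).$$

PROOF. Fix $x$ and $0<z<D_i^2(x)$. Let $\mu_z$ be the sum of $\eta_iD_i^2(y)$ over all $y$ with $D_i^2(x)-\|x-y\|^2>z$. Then $\mu_z\le\eta_i\nu_i(x)$. The cost of $x$ falls by more than $z$ with probability at least $1-e^{-\mu_z}\ge\mu_z-\mu_z^2/2$. Integrate over $z$ and sum over $x$. □

We can now combine the lemmas.

PROOF OF THEOREM 9. Lemma 10(a) always gives $G\le W/2\le W_0/2\le\Phi$. By (6.3), we may therefore assume that $W_0>0$, that $|S_0|\le\ell r$, and that $r$ exceeds a large absolute constant. Put $\theta=r^{-1/4}$ and $i_0=\lceil r^{3/4}\rceil\le r/2$.

Call the round from $S_i$ to $S_{i+1}$ *active* if $i_0\le i<r$ and $W_i>\theta W_0$. This is determined before the round. Let

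$$Y=\sum_{i\text{ active}}\eta_i\Psi_i,\qquad T=\sum_{i\text{ active}}\eta_i.$$

In an active round, $\eta_i\le\eta_0/\theta$. Lemmas 4 and 14, with $W_0-W\le\Delta$, give

$$E[Y]\le E[\Delta]+\sum_{i\ge i_0}\frac{W_0}{\theta^2i^2}=E[\Delta]+O(\theta W_0). \tag{6.6}$$

Let $\Pi$ be the sum of $P_h$ over the points added in active rounds. Lemma 12 gives $E[\Pi]\le E[Y]$.

In an active round, the sum of $\lambda_h$ over the new points has conditional mean at most $\eta_i(2\Phi-W_i)\le\eta_i\Delta$. Its conditional variance is at most $\ell$. Let $\Xi$ be the sum, over active rounds, of the deviations from these conditional means. The deviations are martingale differences, so $E|\Xi|\le\sqrt{\ell r}$.

Suppose $W>\theta W_0$. Then every round with $i_0\le i<r$ is active, and

$$T\ge\frac{\ell r}{2W_0},\qquad T\Psi_r\le Y,\qquad \Lambda\le T\Delta+|S_{i_0}|+|\Xi|.$$

Since $\sqrt{\Lambda\Psi_r/2}\le(\Lambda/T+T\Psi_r)/(2\sqrt2)$, Lemma 13 gives

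$$G\le\Pi+\frac{\Delta+Y}{2\sqrt2}+\frac{W_0\,(|S_{i_0}|+|\Xi|)}{\ell r}+\theta W_0.$$

This also holds when $W\le\theta W_0$, because $G\le W/2$ and all terms on the right are nonnegative. Take expectations, using (6.6) and $E|S_{i_0}|\le|S_0|+\ell i_0$:

$$E[G]\le\Bigl(1+\frac1{\sqrt2}\Bigr)E[\Delta]+O\Bigl(r^{-1/4}+\frac{|S_0|}{\ell r}\Bigr)W_0.$$

The theorem follows from (6.3) and $W_0\le2\Phi$. □

## 7. CONCLUSIONS

For every $\alpha>1$, with $\ell=\Theta(k)$ and sufficiently many logarithmic rounds, the best guarantee for $k$-means‖ that holds for all $\alpha$-approximate reclustering algorithms is $1+(1+(1+\sqrt2)\sqrt\alpha)^2$. Drawing $k^{1+\zeta}$ candidates or running Lloyd's iterations afterwards does not improve it.

Two questions remain. For exact reclustering, Theorems 1 and 3 leave the interval between $3+2\sqrt2$ and $7+4\sqrt2$. It would also be useful to know the sharp constant when each candidate is replaced by the centroid of its cell, which can be computed in the same pass as the weights.

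## REFERENCES

[1] A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for k-means clustering. APPROX, 2009.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. SODA, 2007.

[3] O. Bachem, M. Lucic, and A. Krause. Distributed and provably good seedings for k-means in constant rounds. ICML, 2017.

[4] B. Bahmani, B. Moseley, A. Vattani, R. Kumar, and S. Vassilvitskii. Scalable k-means++. PVLDB, 2012.

[5] V. Cohen-Addad, Karthik C. S., and E. Lee. Johnson coverage hypothesis: Inapproximability of k-means and k-median in $\ell_p$-metrics. SODA, 2022.

[6] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. STOC, 2011.

[7] E. N. Gilbert. A comparison of signalling alphabets. Bell System Technical Journal, 1952.

[8] S. Guha, A. Meyerson, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams: Theory and practice. IEEE TKDE, 2003.

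[9] H. Kaplan and D. Naori. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544, 2026.

[10] K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for k-means++ and k-means++ parallel. NeurIPS, 2020.

[11] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. JMLR, 2010.

[12] A. Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

[13] V. Rozhoň. Simple and sharp analysis of k-means‖. ICML, 2020.

[14] D. Wei. A constant-factor bi-criteria approximation guarantee for k-means++. NIPS, 2016.
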